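# Variance Reduction by Stepsizes Alone: Stochastic Polyak Steps with Probed Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Gower, Defazio and Rabbat proposed computing the stepsize of SGD from a table of $n$ loss values, aiming at linear convergence without interpolation. We determine when this is possible for smooth convex losses that satisfy the Polyak–Łojasiewicz inequality on a sublevel set. The answer depends on the rank of the sample gradients at the solution. If the rank is zero or full, a Polyak method with moving targets converges linearly from any starting point. For strongly convex problems of full rank, a second stepsize rule attains, after a warm start, the accelerated variance reduced complexity, up to terms that depend on the geometry of the noise. Neither method stores a past iterate or gradient. For every other rank, we give a problem on which no sequence of indices and real stepsizes approaches the solution faster than $1/t$.

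## 1 Introduction

We study the finite sum problem

$$w^*\in\operatorname*{argmin}_{w\in\mathbb R^d} f(w),\qquad f(w):=\frac1n\sum_{i=1}^n f_i(w),\tag{1}$$

and methods of the form

$$w^{t+1}=w^t-\eta_t\nabla f_{i_t}(w^t).\tag{2}$$

A *stepsize rule* chooses the indices $i_t$ and the real numbers $\eta_t$. It may use randomness and the scalars $f_{i_s}(w^s)$ and $\|\nabla f_{i_s}(w^s)\|$ observed so far. Reading a loss without moving counts as a step with $\eta_t=0$.

The stochastic Polyak method is one such rule. It converges linearly under strong convexity and *interpolation*, that is, when $w^*$ minimizes every $f_i$. Without interpolation, the standard way to obtain a linear rate is to abandon (2) and correct the search direction using stored vectors, as SVRG and SAGA do.

Gower, Defazio and Rabbat [GDR21] suggested another route. Their methods TAPS and MOTAPS keep the update (2) and store one target $\alpha_i$ for each loss. However, their linear rates assume that an auxiliary function is strongly star-convex along the iterates, and this is not derived from properties of the losses. For TAPS it cannot hold on a whole neighbourhood of the solution. When $\alpha_i=f_i(w)$, the auxiliary function is a multiple of $(f(w)-f(w^*))^2$, which grows at most quartically. This leaves the question behind their proposal:

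> *Can a table of loss values do the work of a table of gradients?*

The answer is governed by the *noise rank*, the dimension of $\operatorname{span}\{\nabla f_1(w^*),\dots,\nabla f_n(w^*)\}$. Rank $0$ is interpolation. Rank $d$ is typical of noisy problems with more data than parameters.

### 1.1 Contributions

Below, $\kappa$ is the condition number. The numbers $\varrho$ and $\chi$, defined in Section 2, describe the gradients at the solution. When these gradients are well spread, $\varrho$ has order $d$ and $\chi$ has order one.

**Global linear convergence without interpolation.** We introduce PROPS (*PRObed Polyak Stepsize*). It uses nonnegative stepsizes and $O(n)$ scalars, and the only problem constant it needs is the smoothness constant. For noise rank $0$ or $d$, it reaches accuracy $\epsilon$ in $O((n\kappa+\kappa^2\varrho)\log(1/\epsilon))$ steps (Theorem 5.1).

**Accelerated variance reduction.** Control variates and momentum can also be carried by the targets. For noise rank $d$, after a warm start whose cost does not depend on $\epsilon$, the rule A-PROPS needs

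$$O\Big(\big(n+\sqrt{n\chi\kappa}+\varrho\sqrt\kappa\,\log(\kappa\varrho)\big)\log(1/\epsilon)\Big)$$

steps (Theorem 5.2). When $\chi=O(1)$ and $n\ge\varrho^2\log^2(\kappa\varrho)$, this is the complexity $O((n+\sqrt{n\kappa})\log(1/\epsilon))$ of Katyusha [AZ17].

**Impossibility for every other rank.** For each rank strictly between $0$ and $d$, we give one fixed problem on which every trajectory of (2) stays at distance at least $1/(9(t+1))$ from the solution (Theorem 5.4). The stepsizes may be negative, unbounded, and chosen with full knowledge of the problem.

### 1.2 Related Work

Stochastic Polyak stepsizes were analysed in [BZK20, Loi+21]. Without interpolation, the variants in [OLL22, JS23] have sublinear guarantees, as does the idealized method that is given the values $f_i(w^*)$ [GGS23, Gow+25]. Garrigos, Gower and Schaipp [GGS23] ask whether these values can be learned during the run, and report that their analysis gives no gain over SGD. The variance reduced Polyak method of [JS23] stores a full gradient and is not of the form (2).

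SVRG [JZ13], SAGA [DBL14] and Katyusha [AZ17] all modify the search direction. For linear models the SAGA table reduces to scalars, but we assume no such structure. Minimizing the full objective along each sampled gradient, in the manner of random pursuit [SMG13], would also exploit full noise rank. It costs at least one pass over the data per direction.

For constant stepsizes, Cevher and Vũ [CV19] show that linear convergence of SGD requires a growth condition. The lower bounds for shuffling in [RGP20, CLY23] also concern constant stepsizes. In one dimension, suitably chosen orderings give exponential convergence [RLP22]. We know of no earlier stepsize rule with a variance reduced linear rate for general smooth losses without interpolation.

We use several known ideas. Polyak steps solve convex inequalities [Pol01], and their linearization is the randomized Kaczmarz method [SV09, Nee10]. Loss differences approximate inner products of gradients, as in [Pru+20]. The recursion that A-PROPS imitates, and its Lyapunov function, are adapted from loopless Katyusha [KHR20].

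## 2 Loss Values as Coordinates

Throughout, **each $f_i$ is convex and $L$-smooth**, and arithmetic is exact. We write $\Delta(w):=f(w)-f(w^*)$ and $[n]:=(1,\dots,n)$, and $\mathbb E_j$ denotes the average over $j\in[n]$. For a list $I$ of indices, $f_I$ is the average of the corresponding losses. We use the standard inequality

$$\mathbb E_j\|\nabla f_j(x)-\nabla f_j(u)\|^2\le 2L\,D(x,u),\qquad D(x,u):=f(x)-f(u)-\langle\nabla f(u),x-u\rangle.\tag{3}$$

By (3), the vectors $g_j:=\nabla f_j(w^*)$ do not depend on the choice of minimizer. Define

$$G:=\max_j\|g_j\|,\qquad \omega:=\min_{\|v\|=1}\mathbb E_j\langle g_j,v\rangle_+,\qquad \Sigma:=\mathbb E_j\,g_jg_j^\top .$$

The $g_j$ sum to zero, so $\omega>0$ exactly when the noise rank is $d$. In that case, let

$$\varrho:=G^2/\omega^2,\qquad \chi:=\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma).$$

Jensen's inequality gives $\lambda_{\min}(\Sigma)\ge4\omega^2$, and hence $\varrho\ge4\max\{d,\chi\}$. For example, if the $g_j$ are uniformly distributed on $\{\pm1\}^d$, then $\chi=1$, and $\varrho\le8d$ by Khintchine's inequality. For noise rank $0$ we set $\varrho:=1$.

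At full rank, the map $w\mapsto(f_1(w),\dots,f_n(w))$ has an injective derivative at $w^*$. A table of losses can therefore stand in for a point. To find the table of $x-\nabla f(x)/L$ to first order, we need the slopes $\langle\nabla f_j(x),\nabla f(x)\rangle$. One pass with a very small stepsize reveals all of them.

**Probe$(I,J)$**, with length $h>0$:

1. Read $f_j(w)$ for $j\in J$.
2. For each $i\in I$ in turn, set $w\leftarrow w-\frac h{|I|}\nabla f_i(w)$.
3. Read the same losses again. Return $s_j=(\text{old loss}-\text{new loss})/h$ for $j\in J$.

**Lemma 2.1 (Probing).** Suppose a probe starts at $x$, with $hL\le1/2$ and $\max_i\|\nabla f_i(x)\|\le M$. Then its iterates stay within $2hM$ of $x$, and

$$\big|s_j-\langle\nabla f_j(x),\nabla f_I(x)\rangle\big|\le4hLM^2 .$$

Proofs omitted from the main text are in Appendix B.

## 3 Probed Stochastic Polyak Steps

Let $z=x-\nabla f(x)/L$ be the full gradient step from $x$. Smoothness gives

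$$f_j(z)\le f_j(x)-\frac1L\langle\nabla f_j(x),\nabla f(x)\rangle+\frac1{2L}\|\nabla f(x)\|^2.\tag{4}$$

A probe estimates the entire right-hand side, since $\|\nabla f(x)\|^2$ is the average of the slopes. We take this estimate, plus a small margin, as the target $\alpha_j$. Then $z$ satisfies every inequality $f_j(w)\le\alpha_j$. Polyak steps towards these targets therefore move towards $z$, although $z$ is never computed.

**Algorithm 1: PROPS**

**Inputs:** $L$, a starting point $x^0$, and any $\nu_0>0$.

For $k=0,1,\dots$, with the iterate at $x^k$ and $\nu_k=2^{-k}\nu_0$:

1. Read all $f_j(x^k)$ and $M=\max_j\|\nabla f_j(x^k)\|$. Set $h=\min\{\frac1{2L},\frac{\nu_k}{4M^2}\}$.
2. Compute $s=\mathrm{Probe}([n],[n])$ and its average $\bar s$.
3. Set $\alpha_j=f_j(x^k)-\frac{s_j}L+\frac{\bar s}{2L}+2\nu_k$ for every $j$.
4. Draw $T$ uniformly from $\{0,\dots,2n-1\}$. Repeat $T$ times, with a fresh uniform index $j$:
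$$w\leftarrow w-\frac{(f_j(w)-\alpha_j)_+}{\|\nabla f_j(w)\|^2}\nabla f_j(w).$$
5. Call the current iterate $x^{k+1}$.

We use the convention $0/0=0$. Line 1 doubles as the first reading of the probe, so a round takes at most $5n$ steps. The probe can be arbitrarily short without slowing the method, because the progress comes from line 4.

## 4 Accelerated Probed Stochastic Polyak Steps

PROPS uses a full pass for each gradient step. We now replace most of these passes by minibatch probes, and add momentum by combining tables. For a list $J=(j_1,\dots,j_m)$, write $F_J(w):=(f_{j_t}(w))_{t\le m}$.

**Move$(J,\alpha)$:** for $t=1,\dots,m$, set

$$w\leftarrow w-\frac{f_{j_t}(w)-\alpha_t}{G^2}\nabla f_{j_t}(w).$$

In the next algorithm, $x,y,z$ are names for past iterates. Only their tables are stored. All sampled lists have independent uniform entries, and $X_J$ denotes the entries of a table $X$ indexed by $J$.

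**Algorithm 2: A-PROPS**

**Inputs:** $m$, $h$, and

$$\tau=\frac1{2\sqrt\kappa},\qquad p=\min\Big\{\frac12,\max\Big\{\tau,\sqrt{\frac\chi n}\Big\}\Big\},\qquad b=\Big\lceil\frac{8\chi}p\Big\rceil .$$

**Initialize:** $x=y=z=w^0$. Read $X=F_{[n]}(x)$ and set $\beta=\mathrm{Probe}([n],[n])$. Sample $J$ of length $m$ and set $Y=Z=X_J$.

**Repeat:**

1. Sample $I$ of length $b$ and $J'$ of length $m$.
2. Set $\alpha=\big(\tau(1-\tau)Z+pX_J+(1-\tau-p)Y\big)/(1-\tau^2)$.
3. Run $\mathrm{Move}(J,X_J)$ and set $s'=\mathrm{Probe}(I,J)$.
4. Run $\mathrm{Move}(J,\alpha)$ and set $s=\mathrm{Probe}(I,J)-s'+\beta_J$.
5. With probability $p$: run $\mathrm{Move}(J,Y)$, call the iterate $x$, read $X=F_{[n]}(x)$, and set $\beta=\mathrm{Probe}([n],[n])$.
6. Run $\mathrm{Move}\big(J,(1-\tau)Z+\tau\alpha-s/(L\tau)\big)$. Call the iterate $z$ and read $Z=F_{J'}(z)$.
7. Run $\mathrm{Move}(J,\alpha-s/L)$. Call the iterate $y$, read $Y=F_{J'}(y)$, and set $J=J'$.

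This is a stepsize rule that stores $O(n+m)$ scalars, provided $m\ge\varrho$.

### 4.1 The Kaczmarz viewpoint

Translate so that $w^*=0$. Let $A$ be the matrix with rows $A_t=g_{j_t}/G$, and write the targets as $\alpha=F_J(0)+Gc$. The linearization of Move is

$$w\leftarrow w-(\langle A_t,w\rangle-c_t)A_t,\qquad t=1,\dots,m.\tag{5}$$

Started from $w$, it ends at $\Pi w+Kc$, for matrices $\Pi$ and $K$ that depend only on $J$.

**Lemma 4.1 (Moving to a table).** Let the noise rank be $d$.

(a) We have $\|\Pi\|\le1$, $\|K\|\le1$ and $KA=I-\Pi$.

(b) Let $J$ be sampled, let $\xi$ be a fixed real function on the indices, and let $\xi_J=(\xi(j_t))_{t\le m}$. Then

$$\mathbb E\|\Pi\|^2\le d\,e^{-m/\varrho},\qquad \mathbb E\|K\xi_J\|^2\le\frac{G^2}{\lambda_{\min}(\Sigma)}\,\mathbb E_j\,\xi(j)^2.$$

(c) Suppose $\|w\|\le R$, $\|c\|_\infty\le R$ and $20m^2LR\le G$. Then Move, started from $w$, ends within $20m^2LR^2/G$ of $\Pi w+Kc$.

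The slopes in lines 3 and 4 are measured at different points, and so against different gradients. Their difference need not be the table of slopes of any vector, even to first order. The main point of the analysis is that this discrepancy has mean zero to first order and, by part (b), a variance of the same form as that of SVRG.

## 5 Convergence Theory

Let $0<\mu\le L$ and $\kappa:=L/\mu$.

### 5.1 Convergence of PROPS

We need only the Polyak–Łojasiewicz inequality on a sublevel set:

$$\|\nabla f(w)\|^2\ge2\mu\Delta(w)\quad\text{whenever}\quad\Delta(w)\le\Delta(x^0)+2\nu_0.\tag{6}$$

It holds for every $x^0$ when $f$ is $\mu$-strongly convex.

**Theorem 5.1 (Global linear convergence).** Suppose that (6) holds and the noise rank is $0$ or $d$. Then PROPS satisfies

$$\mathbb E\,\Delta(x^k)\le(1-r)^k\big(\Delta(x^0)+8\nu_0\big),\qquad r=\frac1{8\kappa}\min\Big\{1,\frac n{2000\kappa\varrho}\Big\}.$$

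If $\Delta(x^0)+2\nu_0\le\omega^2/(32L)$, the bound holds with $r=\frac1{8\kappa}\min\{1,\frac n{14\varrho}\}$. Moreover, every iterate $w$ of round $k$ satisfies $f(w)\le f(x^k)+\nu_k$.

Thus the whole sequence of iterates converges linearly in function value. The complexity is $O((n\kappa+\kappa^2\varrho)\log(1/\epsilon))$, which improves to $O((n+\varrho)\kappa\log(1/\epsilon))$ near the solution. By (4), the targets converge to $f_j(w^*)$ as $x^k\to w^*$. In this sense PROPS learns the optimal losses during the run, as asked in [GGS23].

### 5.2 Convergence of A-PROPS

**Theorem 5.2 (Accelerated variance reduction).** There are absolute constants $C,C'\ge1$ with the following property. Let $f$ be $\mu$-strongly convex, let the noise rank be $d$, and set

$$N=\kappa\varrho,\qquad m=\lceil C\varrho\log N\rceil,\qquad \bar\Psi=\frac{G^2}{LN^{C'}}.$$

Let $\delta\in(0,1)$ and $\epsilon\in(0,\bar\Psi)$, and suppose $\Delta(w^0)\le\delta\bar\Psi/12$. Run A-PROPS for

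$$\bar k=\big\lceil24\sqrt\kappa\log(\bar\Psi/\epsilon)\big\rceil\quad\text{iterations, with}\quad 0<h\le\frac1{GN^{C'}}\sqrt{\frac{\delta\epsilon}{\bar kL}} .$$

Then the final iterate $y$ satisfies $\Delta(y)\le\epsilon$ with probability at least $1-\delta$. The expected number of steps is

$$O\Big(\big(n+\sqrt{n\chi\kappa}+\varrho\sqrt\kappa\log N\big)\log\frac{G^2}{L\epsilon}\Big).\tag{7}$$

Running PROPS until its bound on $\mathbb E\Delta$ is at most $\delta^2\bar\Psi/12$, and applying Markov's inequality, gives a global result.

**Corollary 5.3.** From any starting point, PROPS followed by A-PROPS reaches $\Delta\le\epsilon$ with probability at least $1-2\delta$. The expected number of steps is (7) plus

$$O\Big((n\kappa+\kappa^2\varrho)\log\Big(2+\frac{\Delta(x^0)+\nu_0}{\delta^2\bar\Psi}\Big)\Big),$$

a term that does not depend on $\epsilon$.

### 5.3 Impossibility at intermediate rank

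**Theorem 5.4 (No stepsizes suffice).** Let $0<q<d$. There are convex $2$-smooth losses of noise rank $q$, with a unique minimizer $w^*$, and a point $w^0$ such that:

- condition (6) holds with $x^0=w^0$, $\mu=1/4$ and $\nu_0=1/128$;
- for all indices $i_t$ and all real stepsizes $\eta_t$, the iterates (2) satisfy

$$\|w^t-w^*\|\ge\frac1{9(t+1)}\qquad\text{for every }t\ge0.$$

*Proof.* We construct two gradient fields that are tangent to the same convex curve through $w^*$. A straight step from below the curve then cannot get much closer to it.

First let $d=2$ and $q=1$, and write $w=(x,y)$. With $\operatorname{cl}(s):=\min\{2,\max\{1/2,s\}\}$, define

$$f_1(x,y)=x+\int_1^y\operatorname{cl}(s)\,ds,\qquad f_2(x,y)=-y-\int_0^x\operatorname{cl}(e^{-s})\,ds .$$

Both functions are convex and $2$-smooth. The minimizer of their average is $w^*=(0,1)$, where $g_1=-g_2=(1,1)$.

On the box $Q=[-\log2,\log2]\times[1/2,2]$ we have

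$$\Delta(x,y)=\tfrac12(x+e^{-x}-1)+\tfrac14(y-1)^2 .$$

This function is $\frac14$-strongly convex on $Q$ and at least $1/16$ on its boundary. By convexity, $\{\Delta\le1/32\}\subset Q$. The point $w^0=(0,3/4)$ has $\Delta(w^0)=1/64$, so (6) holds.

Let $\psi(x)=1+\int_0^x\operatorname{cl}(e^s)\,ds$. This is a convex increasing bijection of $\mathbb R$. Its derivative is $2$-Lipschitz and satisfies $\psi'=\operatorname{cl}(\psi)\in[1/2,2]$. Consider the gap $v=\psi(x)-y$. Suppose $v>0$, and let $v^+$ be the gap after one step.

*A step on $f_2$* leads to $(x+\gamma,\,y+\gamma\psi'(x))$ for some real $\gamma$. Convexity of $\psi$ gives $v^+\ge v$.

*A step on $f_1$* leads to $(x+\gamma,\,y+\gamma\psi'(\bar x))$ for some real $\gamma$, where $\bar x=\psi^{-1}(y)$. Put $u=x-\bar x>0$. Convexity gives

$$v^+=\psi(\bar x+u+\gamma)-\psi(\bar x)-\gamma\psi'(\bar x)\ge u\psi'(\bar x)\ge u/2 .$$

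Smoothness then gives $v\le u\psi'(\bar x)+u^2\le v^++4(v^+)^2$.

In both cases $v^+>0$ and $1/v^+\le1/v+4$. The initial gap is $1/4$, so the gap at time $t$ is at least $1/(4(t+1))$. The gap is a $\sqrt5$-Lipschitz function of $w$ that vanishes at $w^*$. Since $4\sqrt5<9$, the bound follows.

For general $d$ and $q$, choose $e_1,\dots,e_q\in\mathbb R^{d-2}$ that sum to zero and span a space of dimension $q-1$. Take the $2q$ losses

$$f_i(x,y)+\tfrac12\|\zeta\|^2+\langle e_l,\zeta\rangle,\qquad i\in\{1,2\},\quad l\le q,$$

and start at $(0,3/4,0)$. The noise rank is $q$, condition (6) still holds, and $(x,y)$ evolves as before. ∎

Theorem 5.4 applies to TAPS, MOTAPS and every other method of the form (2). Together with Theorem 5.1, it gives the classification:

> *Among smooth convex problems satisfying (6), stepsizes alone can guarantee linear convergence on all problems of noise rank $q$ if and only if $q=0$ or $q=d$.*

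**Remark 5.5 (Scope).** Full rank requires $n>d$, so our methods do not save memory compared with SVRG. Both use full passes, and A-PROPS needs $L,\mu,G,\varrho$ and $\chi$. The problem in Theorem 5.4 is strongly convex on a sublevel set, not on the whole space. We make no claim about practical performance.

# Appendix

Appendix A analyses the recursion that A-PROPS imitates. Appendix B contains the remaining proofs.

## A Auxiliary Lemma

Let $f$ be $\mu$-strongly convex with $w^*=0$, and let $\tau=1/(2\sqrt\kappa)\le p\le1/2$. Put $B=1+\tau/(2p)\le3/2$ and

$$\Psi(x,y,z):=B\Delta(x)+\Delta(y)+\frac\mu8\|z\|^2 .$$

Given $x,y,z$, define

$$u=\frac{\tau(1-\tau)z+px+(1-\tau-p)y}{1-\tau^2},\qquad \bar z=(1-\tau)z+\tau u.\tag{8}$$

Both points are convex combinations of $x,y,z$.

**Lemma A.1.** Let $\hat v$ be a random vector with mean $\nabla f(u)$ and variance $V:=\mathbb E\|\hat v-\nabla f(u)\|^2\le pL\,D(x,u)$. Let

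$$\hat y=u-\frac{\hat v}L,\qquad \hat z=\bar z-\frac{\hat v}{L\tau},$$

and let $\hat x$ equal $y$ with probability $p$ and $x$ otherwise. Then

$$\mathbb E\,\Psi(\hat x,\hat y,\hat z)\le(1-\tau/3)\,\Psi(x,y,z).$$

*Proof.* Write $g=\nabla f(u)$. Smoothness and the identity $\mu/8=L\tau^2/2$ give

$$\mathbb E\Delta(\hat y)\le\Delta(u)-\frac{\|g\|^2}{2L}+\frac V{2L},\qquad \frac\mu8\mathbb E\|\hat z\|^2=\frac\mu8\|\bar z\|^2-\tau\langle g,\bar z\rangle+\frac{\|g\|^2+V}{2L}.$$

By (8), $-\tau\bar z=\tau(0-u)+p(x-u)+(1-\tau-p)(y-u)$. Strong convexity therefore yields

$$-\tau\langle g,\bar z\rangle\le-\Delta(u)-\frac{\tau\mu}2\|u\|^2+p\Delta(x)-pD(x,u)+(1-\tau-p)\Delta(y).$$

Combine these three relations with $\|\bar z\|^2\le(1-\tau)\|z\|^2+\tau\|u\|^2$ and $V/L\le pD(x,u)$. We obtain

$$\mathbb E\Big[\Delta(\hat y)+\frac\mu8\|\hat z\|^2\Big]\le p\Delta(x)+(1-\tau-p)\Delta(y)+(1-\tau)\frac\mu8\|z\|^2 .$$

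Now add $B\,\mathbb E\Delta(\hat x)=Bp\Delta(y)+B(1-p)\Delta(x)$. The coefficient of $\Delta(y)$ becomes $1-\tau/2$, and that of $\Delta(x)$ becomes $B-\tau/2\le B(1-\tau/3)$. ∎

## B Missing Proofs

### B.1 Proof of Lemma 2.1

Within distance $2hM$ of $x$, every gradient has norm at most $M+2hLM\le2M$. Each step taken from this ball has length at most $2hM/|I|$, so by induction the probe stays in the ball. Its end point $x'$ therefore satisfies

$$\|x'-x+h\nabla f_I(x)\|\le2h^2LM .$$

Smoothness gives $|f_j(x')-f_j(x)-\langle\nabla f_j(x),x'-x\rangle|\le2h^2LM^2$. Combining the two bounds and dividing by $h$ proves the claim. ∎

### B.2 Proof of Theorem 5.1

Fix a round and condition on its starting point $x=x^k$. Put

$$\nu=\nu_k,\qquad z=x-\frac{\nabla f(x)}L,\qquad R=\frac{\|\nabla f(x)\|}L,\qquad a=LR^2,\qquad S=\sqrt{2L\Delta(x)}.$$

Smoothness gives $\|\nabla f(x)\|\le S$. Let $w_0$ be the end point of the probe. Let $w_1,\dots,w_{2n-1}$ be the Polyak iterates, continued beyond $T$ for the analysis.

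**Step 1: the targets are feasible.** By Lemma 2.1, each slope has error at most $L\nu$, and so does their average. Hence

$$0\le\alpha_j-\Big(f_j(x)+\langle\nabla f_j(x),z-x\rangle+\frac a2\Big)\le4\nu.\tag{9}$$

By (4), $f_j(z)\le\alpha_j$. In particular, the numerator of the stepsize vanishes whenever $\nabla f_j(w)=0$. Expanding the square and using $\langle\nabla f_j(w),w-z\rangle\ge f_j(w)-\alpha_j$, we find that a step with index $j$ satisfies

$$\|w_{t+1}-z\|^2\le\|w_t-z\|^2-\frac{(f_j(w_t)-\alpha_j)_+^2}{\|\nabla f_j(w_t)\|^2}.\tag{10}$$

The quadratic upper model of $f$ at $x$ is

$$U(w):=f(x)+\langle\nabla f(x),w-x\rangle+\frac L2\|w-x\|^2=f(x)-\frac a2+\frac L2\|w-z\|^2 .$$

During the probe, $U\le f(x)+2hM^2+2Lh^2M^2\le f(x)+\nu$. Afterwards $U$ does not increase, by (10). Since $f\le U$, every iterate of the round has $f(w)\le f(x)+\nu$.

Because $\sum_k\nu_k=2\nu_0$, condition (6) applies at every $x^k$. Thus $\|\nabla f(x)\|\ge S/\sqrt\kappa$ and $a\ge2\Delta(x)/\kappa$.

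**Step 2: steps make progress until $f$ has decreased.** In Steps 2 and 3, assume $a>32\nu$. Call an iterate $w$ *bad* if $f(w)>f(x)-a/4$. Define

$$\varphi(w)=\mathbb E_j(f_j(w)-\alpha_j)_+,\qquad \Gamma(w)=\mathbb E_j\|\nabla f_j(w)\|^2 .$$

By (10) and Cauchy–Schwarz, a step from $w$ decreases $\|w-z\|^2$ by at least $\varphi(w)^2/\Gamma(w)$ in expectation. By (3) and Step 1,

$$\Gamma(w)\le2G^2+4L(\Delta(x)+\nu)\le2G^2+3S^2 .$$

Let $w$ be bad. We distinguish two cases.

*Case $S>\omega/4$.* Averaging (9) gives $\mathbb E_j\alpha_j\le f(x)-3a/8$. Therefore

$$\varphi(w)\ge f(w)-\mathbb E_j\alpha_j\ge\frac a8\ge\frac{RS}{8\sqrt\kappa}.$$

We also have $G^2/S^2\le16\varrho$, including when $G=0$. Hence

$$\frac{\varphi(w)^2}{\Gamma(w)}\ge\frac{R^2}{64\kappa(32\varrho+3)}\ge\frac{R^2}{4000\kappa\varrho}.$$

*Case $S\le\omega/4$.* Since $S>0$, the noise rank is $d$. The inequality $U(w)\ge f(w)>f(x)-a/4$ gives $\|w-z\|>R/\sqrt2$. Convexity and (9) give

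$$f_j(w)-\alpha_j\ge\langle\nabla f_j(x),w-z\rangle-\frac{5a}8 .$$

By (3), $\mathbb E_j\|\nabla f_j(x)-g_j\|\le S$. Using the definition of $\omega$ and $a\le RS$, we get

$$\varphi(w)\ge(\omega-S)\|w-z\|-\frac58RS\ge\Big(\frac3{4\sqrt2}-\frac5{32}\Big)R\omega\ge\frac{R\omega}3 .$$

Here $\Gamma(w)\le3G^2$, so $\varphi(w)^2/\Gamma(w)\ge R^2/(27\varrho)$.

In summary, a step from a bad iterate decreases $\|w-z\|^2$ by at least $\theta R^2$ in expectation. We may always take $\theta=1/(4000\kappa\varrho)$, and we may take $\theta=1/(27\varrho)$ when $\Delta(x)\le\omega^2/(32L)$.

**Step 3: random stopping.** Let $\pi_t=\mathbb P(w_t\text{ is bad})$ and $P_t=f(x)+\nu-\mathbb Ef(w_t)$. By Steps 1 and 2,

$$P_t\ge\frac a4(1-\pi_t),\qquad P_t\ge U(w_0)-\mathbb EU(w_t)\ge\frac{a\theta}2\sum_{l<t}\pi_l .$$

If $\sum_{l<n}\pi_l\ge n/2$, the second bound gives $P_t\ge an\theta/4$ for all $t\ge n$. Otherwise, the first gives $\sum_{t<n}P_t\ge an/8$. Averaging over $T$, we obtain

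$$\mathbb E\,\Delta(x^{k+1})\le\Delta(x)-\frac a{16}\min\{1,2n\theta\}+3\nu.\tag{11}$$

When $a\le32\nu$, inequality (11) follows directly from Step 1.

**Step 4: the recursion.** Since $a\ge2\Delta(x)/\kappa$, inequality (11) gives $\mathbb E\Delta(x^{k+1})\le(1-r)\mathbb E\Delta(x^k)+3\nu_k$. As $r\le1/8$,

$$\sum_{l<k}3\nu_l(1-r)^{k-1-l}\le7\nu_0(1-r)^{k-1}\le8\nu_0(1-r)^k .$$

This proves the first rate. If $\Delta(x^0)+2\nu_0\le\omega^2/(32L)$, then by Step 1 the larger value of $\theta$ is valid in every round. This proves the second rate. ∎

### B.3 Proof of Lemma 4.1

Since $\|A_t\|\le1$, a step $w\mapsto w^+$ of (5) satisfies

$$\|w^+\|^2\le\|w\|^2-\langle A_t,w\rangle^2+c_t^2.\tag{12}$$

**(a)** Both norm bounds follow from (12). If $c=Aw$, the recursion started at $w$ does not move. Thus $w=\Pi w+KAw$ for every $w$.

**(b)** Take $c=\xi_J$. Each index is independent of the point at which it is used, so (12) gives

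$$\mathbb E\|w^+\|^2\le\Big(1-\frac{\lambda_{\min}(\Sigma)}{G^2}\Big)\mathbb E\|w\|^2+\mathbb E_j\xi(j)^2 .$$

Starting from zero gives the bound on $K\xi_J$. For the bound on $\Pi$, take $\xi=0$, sum over starting points forming an orthonormal basis, and use $\lambda_{\min}(\Sigma)/G^2\ge1/\varrho$.

**(c)** By (12), the linear trajectory has norm at most $R_1:=\sqrt{2m}\,R$. At any point $w$ with $\|w\|\le2R_1$,

$$\frac{f_{j_t}(w)-\alpha_t}G=\langle A_t,w\rangle-c_t+\zeta,\qquad \frac{\nabla f_{j_t}(w)}G=A_t+\zeta',$$

where $|\zeta|\le2LR_1^2/G$ and $\|\zeta'\|\le2LR_1/G\le1$. The true step from $w$ therefore differs from the linear one by at most

$$3R_1\|\zeta'\|+2|\zeta|\le10LR_1^2/G .$$

The linear steps are nonexpansive. By induction, the two trajectories differ after $t$ steps by at most

$$10tLR_1^2/G\le20m^2LR^2/G\le R .$$

This keeps the true trajectory in the ball of radius $2R_1$ and closes the induction. ∎

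### B.4 Proof of Theorem 5.2

Translate so that $w^*=0$. Fix an iteration, and condition on all earlier randomness except the current list $J$. So far this list has been used only to read losses. It is therefore still uniform, and it is independent of $I$ and of the coin in line 5.

Let $x,y,z$ be the current points and $x^+,y^+,z^+$ their successors. Define $u$ and $\bar z$ by (8), and put

$$\ell=\max\{\|x\|,\|y\|,\|z\|\}+hG,\qquad \mathcal E=\Big(\|\Pi\|+\frac{L\ell}G\Big)\ell+hG .$$

We write $a\lesssim a'$ if $a\le(2\kappa m)^{C_0}a'$, where $C_0$ is an absolute constant that does not depend on $C$ or $C'$. For vectors, $q\approx q'$ means $\|q-q'\|\lesssim\mathcal E$. In Steps 1–3 we assume

$$L\ell/G\le(2\kappa m)^{-C_1}\tag{13}$$

for a sufficiently large absolute constant $C_1$. In particular, $hL\le1/2$ and $\mathcal E\le3\ell$.

**Step 1: the iteration approximates that of Lemma A.1.** Lemma 4.1(a) and (c) imply the following rule.

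> (★) Suppose Move starts at $w$ with targets $F_J(0)+Gc$, where $c\approx Aq+c'$ and $\|w\|,\|q\|,\|c'\|\lesssim\ell$. Then it ends at a point $w'\approx q+Kc'$, and $\|w'\|\lesssim\ell$.

Indeed, $\Pi w+KAq=q+\Pi(w-q)$. Condition (13) makes part (c) applicable, and the nonlinear error is $\lesssim L\ell^2/G$.

On the ball of radius $G/L$, all gradients have norm at most $2G$. A probe started in this ball moves the iterate by at most $4hG$ and has slope error at most $16hLG^2$. On the same ball, the map $q\mapsto\langle\nabla f_j(q),\nabla f_I(q)\rangle$ is $4LG$-Lipschitz.

The iteration starts within $4hG$ of $y$ and contains at most five moves and three probes. We treat them in order. By (★) and the probe bound, each starts at a point of norm $\lesssim\ell$, which lies in this ball by (13).

Smoothness gives $(F_J(q)-F_J(0))/G\approx Aq$ for $q\in\{x,y,z\}$. Hence $(\alpha-F_J(0))/G\approx Au$. By (★), the probes in lines 3 and 4 start at points $\approx x$ and $\approx u$, respectively. It follows that $s/(LG)\approx\sigma_J/(LG)$, where

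$$\sigma(j)=\langle\nabla f_j(u),\nabla f_I(u)\rangle-\langle\nabla f_j(x),\nabla f_I(x)\rangle+\langle\nabla f_j(x),\nabla f(x)\rangle .$$

Let $v=\nabla f_I(u)-\nabla f_I(x)+\nabla f(x)$ be the SVRG estimator. We have the identity

$$\sigma(j)=\langle\nabla f_j(u),v\rangle+\big\langle\nabla f_j(u)-\nabla f_j(x),\ \nabla f_I(x)-\nabla f(x)\big\rangle .$$

Define

$$\xi(j):=\frac1G\big\langle\nabla f_j(u)-\nabla f_j(x),\nabla f_I(0)\big\rangle,\qquad \hat v:=v+K\xi_J .$$

Smoothness gives $\|v\|\le3L\ell$, $|\xi(j)|\le2L\ell$, and

$$|\sigma(j)-\langle g_j,v\rangle-G\xi(j)|\le7L^2\ell^2 .$$

Consequently $s/(LG)\approx(Av+\xi_J)/L$. Applying (★) to lines 5–7, and using $1/\tau\lesssim1$, we obtain

$$x^+\approx\hat x,\qquad y^+\approx u-\frac{\hat v}L=\hat y,\qquad z^+\approx\bar z-\frac{\hat v}{L\tau}=\hat z,\tag{14}$$

where $\hat x$ is determined by the coin in line 5.

**Step 2: $\hat v$ is unbiased and has small variance.** The vector $\nabla f_I(0)$ has mean zero and covariance $\Sigma/b$. Given $J$, the vector $K\xi_J$ is a linear function of it. Hence $\mathbb E\hat v=\mathbb Ev=\nabla f(u)$.

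Given $I$, the function $\xi$ is fixed. Lemma 4.1(b) and (3) therefore give

$$\mathbb E\|K\xi_J\|^2\le\frac{G^2}{\lambda_{\min}(\Sigma)}\cdot\frac{\lambda_{\max}(\Sigma)}{bG^2}\cdot2LD(x,u)=\frac{2\chi L}bD(x,u).$$

By (3) again, $\mathbb E\|v-\nabla f(u)\|^2\le2LD(x,u)/b$. Thus

$$\mathbb E\|\hat v-\nabla f(u)\|^2\le\frac{8\chi L}bD(x,u)\le pL\,D(x,u),$$

and Lemma A.1 applies.

**Step 3: the errors do not destroy the contraction.** Since $\|\nabla f\|^2\le2L\Delta$, the function $\sqrt\Delta$ is $\sqrt{L/2}$-Lipschitz. Therefore $\sqrt\Psi$ is $\sqrt L$-Lipschitz in each argument. Write $\Psi$ and $\Psi^+$ for its values before and after the iteration. Lemma A.1, relation (14), Lemma 4.1(b) and Minkowski's inequality give

$$\sqrt{\mathbb E\Psi^+}\le\Big(1-\frac\tau6\Big)\sqrt\Psi+(2\kappa m)^{C_0}\sqrt L\,\Big[\Big(\sqrt d\,e^{-m/(2\varrho)}+\frac{L\ell}G\Big)\ell+hG\Big].$$

Strong convexity gives

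$$\sqrt L\,\ell\le\sqrt{8\kappa\Psi}+\sqrt L\,hG.\tag{15}$$

We have $e^{-m/(2\varrho)}\le N^{-C/2}$, $d\le N$, $2\kappa m\le4CN^2$ and $N\ge4$. Hence, for sufficiently large absolute constants $C$ and $C_1$,

$$(2\kappa m)^{C_0}\sqrt{8\kappa}\,\Big(\sqrt d\,e^{-m/(2\varrho)}+\frac{L\ell}G\Big)\le\frac\tau{12}.$$

Fix these two constants. Then $\sqrt{\mathbb E\Psi^+}\le(1-\tau/12)\sqrt\Psi+N^{C_2}\sqrt L\,hG$ for an absolute constant $C_2$. By convexity of the square,

$$\mathbb E\Psi^+\le\Big(1-\frac\tau{12}\Big)\Psi+\frac{12}\tau N^{2C_2}Lh^2G^2.\tag{16}$$

**Step 4: staying near the solution.** The choice of $h$ gives $hL\le N^{-C'}$. By (15), for sufficiently large $C'$, the condition $\Psi\le\bar\Psi$ implies (13). Enlarging $C'$ if necessary, the last term of (16) is at most $\delta\epsilon/(4\bar k)$.

Let $\Psi_k$ be the value after $k$ iterations, and let $k^*$ be the first $k$ with $\Psi_k>\bar\Psi$. Initially, $\Psi_0\le3\Delta(w^0)\le\delta\bar\Psi/4$. Applying (16) up to time $k^*$ gives

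$$\mathbb E\,\Psi_{\min\{\bar k,k^*\}}\le\Psi_0+\frac{\delta\epsilon}4\le\frac{\delta\bar\Psi}2,$$

$$\mathbb E\big[\Psi_{\bar k}\mathbf 1_{\{k^*>\bar k\}}\big]\le\Big(1-\frac\tau{12}\Big)^{\bar k}\Psi_0+\frac{\delta\epsilon}4\le\frac{\delta\epsilon}2 .$$

By Markov's inequality, each of the events $\{k^*\le\bar k\}$ and $\{k^*>\bar k,\ \Psi_{\bar k}>\epsilon\}$ has probability at most $\delta/2$. Since $\Delta(y)\le\Psi$, the accuracy claim follows.

**Step 5: counting steps.** Initialization takes $O(n)$ steps. Since $\chi\le\varrho\le m$, the expected number of steps in one iteration is

$$O(m+b+pn)=O\big(m+\sqrt{n\chi}+n/\sqrt\kappa\big).$$

Multiplying by $\bar k=O\big(\sqrt\kappa\log(G^2/(L\epsilon))\big)$ gives (7). ∎
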